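# Exact Gradient Regularization up to a Critical Radius: Wasserstein Robustness of Periodic Networks and Gaussian Losses

Claude

*Autonomous unpublished manuscript*

For nonlinear losses, the gradient-norm penalty is known to approximate Wasserstein robustness to first order in the radius. We identify two non-convex settings in which the approximation has no remainder up to an explicit critical radius, and strictly overestimates beyond it. The first consists of networks with smooth periodic activations, of any depth and with any weights, when the input phases of the units are jointly equidistributed under the data. Here the equality statement also requires smoothness of the dual norm. The second consists of Gaussian losses with isotropic increments, independent of otherwise arbitrary data, for a regular class of transport norms as the dimension tends to infinity. For centered Gaussian losses of finite curvature and $\ell_r$ transport costs with $r\ge2$, the critical radius is positive exactly when $r<3$.

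*Key words:* Wasserstein distance; gradient regularization; periodic networks; Gaussian fields; critical radius

## 1. Introduction

Distributionally robust learning evaluates a loss $\ell$ under the worst distribution in a Wasserstein ball around the data distribution $P$. The price of this protection is

$$R^\alpha_P(\ell):=\sup_{\mathcal W_p(Q,P)\le\alpha}\mathbb E_Q[\ell]-\mathbb E_P[\ell].$$

Gao, Chen and Kleywegt (2017) relate this quantity to regularization in two ways. For certain losses of a linear predictor, it equals a norm penalty. For smooth losses, with $1/p+1/q=1$,

$$R^\alpha_P(\ell)\approx\alpha\,\|\nabla\ell\|_{P,q}\qquad\text{as }\alpha\to0.\tag{1}$$

On the strength of (1), they propose the gradient penalty for high-dimensional non-convex models. However, the error bound in (1) is a Taylor remainder. It becomes as large as the penalty once the perturbation can change the gradient appreciably. This leaves open whether the penalty still measures robustness at radii where the model is visibly nonlinear.

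We answer this question in two settings.

1. **Exact equivalence for periodic networks of any depth.** Suppose the activations are smooth and periodic, each unit has its own input frequency, and the resulting phases are jointly equidistributed under the data. Then the penalty bounds $R^\alpha_P$ from above for all weights, norms, radii and orders $p>1$. Under a smoothness condition on the dual norm, equality holds if and only if the radius is at most an explicit critical value (Section 3.1).

2. **A sharp radius for general norms in high dimension.** Suppose the loss is a linear function plus a Gaussian field with isotropic increments, independent of the data. For regular norms (Assumption 1), the same dichotomy holds as the dimension grows, with no further condition on the data. For centered losses and $\ell_r$ costs, the range of exactness disappears at $r=3$ (Section 3.2).

3. **A guarantee for robust critics.** In the first setting, with quadratic cost and a compact parameter set, the gradient-regularized solution is asymptotically as good for the robust objective as every network whose critical radius is at least $\alpha$ (Section 4).

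Neither equivalence comes from the loss being nearly linear. In Example 3, moving along the gradient gains only 61% of the penalty, while the worst-case perturbation gains all of it.

### 1.1. Related Work

*On exact and approximate equivalence.* Exact regularization formulas are known for convex Lipschitz losses and for many losses of affine predictors (Shafieezadeh-Abadeh et al. 2019, Wu et al. 2022). Cranko et al. (2020) and Chu et al. (2024) cover non-convex cases in which a Lipschitz-type bound is attained. For general smooth losses, Bartl et al. (2021) and García Trillos and García Trillos (2021) give expansions at radius zero. Sinha et al. (2018) use concavity of the penalized inner problem to compute the robust loss. Our identity involves an average gradient norm at a fixed radius, and its range of validity is determined exactly.

*On random landscapes.* Bubeck et al. (2021) and Montanari and Wu (2022) study random networks at radii where linearization is accurate. That a random potential can behave like its linearization well beyond such radii is the physicists' idea of dimensional reduction (Efetov and Larkin 1977, Parisi and Sourlas 1979). For one point and a Euclidean ball, the threshold of Section 3.2 is the known replica-symmetry threshold of spherical models (Fyodorov and Sommers 2007, Chen and Sen 2017), and we do not claim that case. Ben Arous et al. (2021) find the complexity threshold for anisotropic quadratic confinement, and Klimovsky (2011) gives variational bounds on product spaces. Our criterion needs neither quadratic nor product structure. It is of the type introduced by de Almeida and Thouless (1978). Such criteria are not always exact (Mourrat and Schertzer 2026).

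*On the methods.* Our unit-by-unit replacement follows the pattern of the contraction principle (Ledoux and Talagrand 1991). The change of variables in Lemma 3 is the one relating Wasserstein distance to discrepancy on the circle (Graham 2020). Proposition 2 adapts the arguments of Guerra (2003) and Toninelli (2002), and Proposition 3 adapts the iteration of Bolthausen (2014).

Section 2 collects the tools, Section 3 proves the two theorems, Section 4 treats critics, and Section 5 discusses limitations. A one-dimensional inequality is proved in the Appendix.

## 2. Preliminary

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $\|\cdot\|$ for the norm defining $\mathcal W_p$, and $\|\cdot\|_*$ for its dual. Throughout, $\alpha>0$, $p\in(1,\infty]$, $1/p+1/q=1$, and $\|\nabla\ell\|_{P,q}=(\mathbb E_P\|\nabla\ell\|_*^q)^{1/q}$. Integrals over $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ use the uniform probability measure. For $t>0$ put

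$$V_t(u)=\frac{\|u\|^p}{p\,t^{p-1}},\qquad c_\alpha(t)=\frac{\alpha^p}{p\,t^{p-1}},\qquad J(g)=\frac{\|g\|_*^q}{q}.$$

When $p=\infty$, the first two expressions equal $0$ if $\|u\|\le t$, respectively $\alpha\le t$, and equal $+\infty$ otherwise. The convex conjugate of $V_t$ is $tJ$. For $G\ge0$,

$$\inf_{t>0}\{c_\alpha(t)+tG^q/q\}=\alpha G,\tag{2}$$

with the infimum attained at $t=\alpha/G^{q-1}$ if $G>0$.

**Lemma 1 (Duality).** *If $\ell$ is continuous and $P$-integrable, then*

$$R_P^\alpha(\ell)=\inf_{t>0}\Big\{c_\alpha(t)+\mathbb E_P\sup_u\big[\ell(z+u)-\ell(z)-V_t(u)\big]\Big\}.$$

For $p<\infty$ this is strong duality (Blanchet and Murthy 2019) with multiplier $\lambda=1/(pt^{p-1})$. For $p=\infty$, move each point to a maximizer in its ball.

**Lemma 2 (Gaussian tools).** *In (a) and (b), the processes are Gaussian with continuous paths on a compact set.*

*(a) (Sudakov–Fernique.) If two processes have the same mean, and the increments of the first have no larger variances, then the first has no larger expected maximum.*

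*(b) (Concentration.) If all variances are at most $v$, the maximum deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2v)}$.*

*(c) (Boué–Dupuis.) Let $B$ be a standard Brownian motion, and let $f$ be Lipschitz and bounded below. Then*

$$\log\mathbb Ee^{f(B_T)}=\sup_v\mathbb E\Big[f\Big(B_T+\int_0^Tv_t\,dt\Big)-\frac12\int_0^T|v_t|^2dt\Big],$$

*where $v$ ranges over adapted square-integrable drifts.*

See Adler and Taylor (2007, Chapter 2) for (a) and (b), and Lehec (2013) for (c).

## 3. Equivalence at a Fixed Radius

### 3.1. Exact Equivalence for Periodic Networks

Fix frequencies $w_1,\dots,w_N\in\mathbb R^d$ and $2\pi$-periodic $C^2$ activations $\sigma_1,\dots,\sigma_N$. For parameters $\beta=(a_0,a,A,b)$, define

$$\theta_j(z)=w_j^\top z+b_j+\sum_{k<j}A_{jk}\sigma_k(\theta_k(z)),\qquad \ell_\beta(z)=a_0^\top z+\sum_{j=1}^Na_j\sigma_j(\theta_j(z)).\tag{3}$$

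The case $A=0$ is a Fourier feature model. General $A$ gives a feedforward network of any depth in which each unit is also connected to the input. The *input phase* is

$$\omega(z)=(w_j^\top z\bmod 2\pi)_{j\le N}\in\mathbb T^N.$$

The chain rule expresses $\nabla\ell_\beta$ and $\nabla^2\ell_\beta$ as continuous functions $g_\beta(\theta)$ and $H_\beta(\theta)$ of the preactivations $\theta\in\mathbb T^N$. Put

$$G_\beta=\Big(\int\|g_\beta(\theta)\|_*^q\,d\theta\Big)^{1/q}.$$

We call $\beta$ *smooth* if $J$ is $C^2$ near $g_\beta(\mathbb T^N)$, and then set

$$\Lambda_\beta=\max_{\theta\in\mathbb T^N}\lambda_{\max}\big(\nabla^2J(g_\beta(\theta))\,H_\beta(\theta)\big).$$

These eigenvalues are real because $\nabla^2J\succeq0$. For the Euclidean norm and $p\le2$, every $\beta$ is smooth. For any $p$, it suffices that the dual norm be $C^2$ away from zero and that $g_\beta$ not vanish.

**Theorem 1 (Periodic networks).** *Let $P_n$ be distributions with finite first moments under which the law of $\omega(z)$ converges weakly to the uniform law on $\mathbb T^N$. Let $\beta_n\to\beta$ and $R_n=R^\alpha_{P_n}(\ell_{\beta_n})$. Then $\|\nabla\ell_{\beta_n}\|_{P_n,q}\to G_\beta$, and the following hold.*

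*(i) For every norm and every radius, $\limsup R_n\le\alpha G_\beta$.*

*(ii) Suppose $\beta$ is smooth and $G_\beta>0$. If $\alpha\Lambda_\beta\le G_\beta^{q-1}$, then $R_n\to\alpha G_\beta$. Otherwise $\limsup R_n<\alpha G_\beta$.*

**Remark 1.** The hypothesis on the data does not involve the trainable parameters, and $\beta_n$ may depend on the data. Constant sequences are allowed. In particular, if $\omega(z)$ is uniform under $P$, the norm is Euclidean and $p=2$, then

$$R^\alpha_P(\ell_\beta)=\alpha\|\nabla\ell_\beta\|_{P,2}\quad\Longleftrightarrow\quad\alpha\,\sup_z\lambda_{\max}(\nabla^2\ell_\beta(z))\le\|\nabla\ell_\beta\|_{P,2}.$$

The proof linearizes the units one at a time. Fix $\beta$ and drop it from the notation. For $0\le j\le N$, $\theta\in\mathbb T^N$ and $u\in\mathbb R^d$, define recursively

$$s_k=w_k^\top u+\sum_{i<k}A_{ki}\delta_i,\qquad \delta_k=\begin{cases}\sigma_k(\theta_k+s_k)-\sigma_k(\theta_k),&k\le j,\\ \sigma_k'(\theta_k)s_k,&k>j,\end{cases}$$

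and let $f^j(\theta,u)=a_0^\top u+\sum_ka_k\delta_k$. Thus $f^N(\theta(z),u)=\ell(z+u)-\ell(z)$ and $f^0(\theta,u)=g(\theta)^\top u$. Set

$$e_j(t)=\int\max_u\big[f^j(\theta,u)-V_t(u)\big]\,d\theta .$$

Note that $e_0(t)=tG^q/q$.

**Proposition 1 (Linearization of units).** *For all $t>0$, $e_N(t)\le\dots\le e_0(t)$. If $\beta$ is smooth, then $e_N(t)=e_0(t)$ if and only if $t\Lambda\le1$.*

**Proof of Proposition 1.** *Step 1: structure.* Let $\tau^j_u\theta$ be obtained from $\theta$ by adding $s_k$ to $\theta_k$ for each $k\le j$. Induction over the units gives

$$\tau^j_{u+v}=\tau^j_v\tau^j_u,\qquad f^j(\theta,u+v)=f^j(\theta,u)+f^j(\tau_u^j\theta,v).\tag{4}$$

Hence the gradient and Hessian of $f^j(\theta,\cdot)$ at $u$ are $g(\tau^j_u\theta)$ and $H_j(\tau^j_u\theta)$, where by the chain rule

$$H_j(\theta)=\sum_{k\le j}c_k\,\sigma_k''(\theta_k)\,v_kv_k^\top .\tag{5}$$

Here $v_k$ is the gradient of $s_k$ at $u=0$, and $c_k$ is the derivative there of the output with respect to $\delta_k$. The quantities $g,c_k,v_k$ do not depend on $j$. They depend on $\theta$ only through the slopes $\sigma_i'(\theta_i)$.

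*Step 2: the inequality.* Fix $j\ge1$ and all coordinates of $\theta$ except $x=\theta_j$. The later units are linear and the earlier ones do not involve $x$. Therefore

$$f^j=r(u)+\varphi(x+s(u))-\varphi(x),\qquad f^{j-1}=r(u)+\varphi'(x)s(u),\tag{6}$$

where $s=s_j$, the function $\varphi$ is a constant multiple of $\sigma_j$, and the functions $r,s,\varphi$ do not depend on $x$.

The $f^j$ are uniformly Lipschitz in $u$. For $p<\infty$ we may thus restrict $u$ to a closed ball $S$ containing all maximizers in its interior. For $p=\infty$ take $S=\{\|u\|\le t\}$. Put $h=r-V_t$ and $\Phi(y)=\max_S[h+ys]$. Apply Lemma 3 of the Appendix and integrate over the other coordinates. This gives $e_j\le e_{j-1}$.

*Step 3: stationary points are maximizers.* From now on $\beta$ is smooth. Define $\Lambda_j$ like $\Lambda$, with $H_j$ in place of $H$. Then $\Lambda_0=0$ and $\Lambda_N=\Lambda$.

We claim that $\Lambda_j\le\Lambda$. The periodic function $\sigma_k'$ takes each of its values at some point where $\sigma_k''\ge0$, and also at some point where $\sigma_k''\le0$. So the coordinates $k>j$ can be changed, keeping all slopes fixed, to make $c_k\sigma_k''(\theta_k)\ge0$. This leaves $g$ and $H_j$ unchanged and gives $H_N\succeq H_j$ by (5), which proves the claim.

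Every maximizer of $f^j(\theta,\cdot)-V_t$ solves

$$u=t\nabla J(\nabla_uf^j(\theta,u)).\tag{7}$$

Suppose $t\Lambda_j<1$. The difference of the two sides of (7) is a bounded $C^1$ perturbation of the identity with nonsingular Jacobian. A proper local diffeomorphism of $\mathbb R^d$ is bijective. So (7) has exactly one solution, and it is the maximizer.

Every solution $u=tv$ of (7) is still a maximizer when $t\Lambda_j=1$. To see this, put $\theta^*=\tau^j_u\theta$. For $t'<t$, the point $t'v$ solves (7) with parameter $t'$ and base point $\tau^j_{-t'v}\theta^*$. Its optimality and (4) give

$$f^j(\theta^*,t'(y-v))\le t'\big(V_1(y)-V_1(v)\big)\quad\text{for all }y.$$

Now let $t'\uparrow t$.

*Step 4: equality when $t\Lambda\le1$.* Since $e_N$ is nondecreasing, it suffices to treat $t\Lambda<1$. Use the notation of (6). For $y$ in the range of $\varphi'$, let $u_y$ maximize $h+ys$. By (7) and the implicit function theorem, $u_y$ is $C^1$ in $y$. Put

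$$Y(x)=s(u_{\varphi'(x)}),\qquad k(x)=h(u_{\varphi'(x)}).$$

The point $u_{\varphi'(x)}$ also solves (7) for $f^j$ with $\theta_j=x-Y(x)$. By Step 3, the maximum of $f^j-V_t$ at that phase is $k(x)+\varphi(x)-\varphi(x-Y(x))$. Its average over $\theta_j$ is

$$\int\big[k+\varphi(x)-\varphi(x-Y)\big](1-Y')\,dx=\int[k+\varphi'Y]\,dx=\int\Phi(\varphi')\,dx .$$

The first equality uses identity (12) of the Appendix and $\int kY'=0$. The latter holds because $kY'$ is $\varphi''$ times a continuous function of $\varphi'$. Hence $e_j=e_{j-1}$ for every $j$.

*Step 5: strict inequality when $t\Lambda>1$.* Let $j$ be the least index with $t\Lambda_j>1$, and let $\theta^*$ attain $\Lambda_j$. Write $g^*=g(\theta^*)$ and $B=\nabla^2J(g^*)$. A top eigenvector of $B^{1/2}H_j(\theta^*)B^{1/2}$ has the form $B^{1/2}e$. With $v=tBe$ we get

$$v^\top H_j(\theta^*)v>t\,e^\top Be.\tag{8}$$

Let $u^*=t\nabla J(g^*)$. In (6), fix the coordinates other than $j$ at those of $\tau^j_{-u^*}\theta^*$. Put $x^*=\theta_j^*$ and $y^*=\varphi'(x^*)$. At $u^*$, the function $r+y^*s$ has gradient $g^*$ and Hessian $H_{j-1}(\theta^*)$. Since $t\Lambda_{j-1}\le1$, Step 3 shows that $u^*$ maximizes $h+y^*s$.

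Consider $u^\delta=t\nabla J(g^*+\delta e)=u^*+\delta v+o(\delta)$, which lies in $S$ for small $\delta$. Fenchel's equality gives

$$V_t(u^\delta)=V_t(u^*)+g^{*\top}(u^\delta-u^*)+\tfrac12t\delta^2e^\top Be+o(\delta^2).$$

Consequently

$$(h+y^*s)(u^\delta)=\Phi(y^*)-\tfrac12\mu\delta^2+o(\delta^2),\qquad \mu:=t\,e^\top Be-v^\top H_{j-1}(\theta^*)v.$$

Maximality gives $\mu\ge0$. With $m=v^\top\nabla s(u^*)$, inequality (8) reads $\mu<\varphi''(x^*)m^2$. In particular $\varphi''(x^*)>0$ and $m\ne0$.

Take $\eta=\varphi''(x^*)m\delta$ and test $\Phi(y^*\pm\eta)$ at $u^{\pm\delta}$. This yields

$$\liminf_{\eta\to0}\frac{\Phi(y^*+\eta)+\Phi(y^*-\eta)-2\Phi(y^*)}{\eta^2}\ge\frac{2\varphi''(x^*)m^2-\mu}{\varphi''(x^*)^2m^2}>\frac1{\varphi''(x^*)}.$$

So the inequality of Lemma 3 is strict for these values of the fixed coordinates. Both of its sides are continuous in those coordinates. Hence $e_j<e_{j-1}$. □

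**Proof of Theorem 1.** The map $\omega\mapsto\theta$ defined by (3) translates each coordinate by a function of the earlier ones, so it preserves the uniform law. It is jointly continuous in $(\beta,\omega)$. Thus the law of $\theta(z)$ under $(P_n,\beta_n)$ tends to the uniform law. It follows that the gradient norms converge, and that the objective in Lemma 1 converges for each $t$ to $c_\alpha(t)+e_N(t)$.

Part (i) now follows from Proposition 1 and (2). The strict inequality in (ii) follows by taking $t=\alpha/G^{q-1}$.

It remains to prove the convergence in (ii). For $p=\infty$ it is immediate, since $R_n\to e_N(\alpha)$. Let $p<\infty$ and $\alpha\Lambda<G^{q-1}$. The dual objectives are convex in $\lambda=1/(pt^{p-1})$. Near the minimizer of (2), their pointwise limit coincides with the objective of (2), which is strictly convex in $\lambda$. Their minima therefore converge to $\alpha G$. The boundary case follows from (i) and monotonicity in $\alpha$. □

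Approximate equidistribution gives a non-asymptotic statement whose multiplicative constants do not depend on the weights or the depth.

**Corollary 1.** *Suppose $P$ has a finite first moment and $\omega(z)$ has a density in $[k,K]$, $k>0$, with respect to the uniform law. Then for all $\beta$ and $\alpha$,*

$$R_P^\alpha(\ell_\beta)\le(K/k)^{1/q}\,\alpha\|\nabla\ell_\beta\|_{P,q}.$$

*If $\beta$ is smooth and $\alpha\Lambda_\beta\le k^{1/p}G_\beta^{q-1}$, then also*

$$R_P^\alpha(\ell_\beta)\ge(k/K)^{1/q}\,\alpha\|\nabla\ell_\beta\|_{P,q}.$$

**Proof of Corollary 1.** The integrand in Lemma 1 is nonnegative, so its expectation lies between $ke_N(t)$ and $Ke_N(t)$. The upper estimate gives $R^\alpha_P\le\alpha K^{1/q}G_\beta$. For the lower one, write $c_\alpha=k\,c_{\alpha'}$ with $\alpha'=\alpha k^{-1/p}$. The preceding proof shows that $\inf_t\{c_{\alpha'}(t)+e_N(t)\}=\alpha'G_\beta$, so $R_P^\alpha\ge\alpha k^{1/q}G_\beta$. Finally, $kG_\beta^q\le\|\nabla\ell_\beta\|_{P,q}^q\le KG_\beta^q$. □

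**Example 1 (Noisy data).** Let $z$ be any integrable random vector plus independent $N(0,\tau^2I)$ noise, and let $0<\varepsilon<1$. Suppose $N\le d$ and

$$\tau^2\Big|\sum_j m_jw_j\Big|^2\ge2\log(6N/\varepsilon)\,|m|^2\quad\text{for all }m\in\mathbb Z^N.$$

The absolute values of the nonconstant Fourier coefficients of the law of $\omega(z)$ then sum to at most $(1+\varepsilon/(2N))^N-1\le\varepsilon$. Corollary 1 applies with $k=1-\varepsilon$ and $K=1+\varepsilon$.

**Example 2 (High frequencies).** Let $N$ be arbitrary, and suppose $\sum_jm_jw_j\ne0$ for all nonzero $m\in\mathbb Z^N$. Draw $n$ independent points from any density, and let $L_n\to\infty$. The input phases of the points multiplied by $L_n$ equidistribute almost surely. This follows by applying the Riemann–Lebesgue lemma, Hoeffding's inequality and the Borel–Cantelli lemma to each Fourier coefficient. Theorem 1 thus covers the loss $\ell_\beta(L_nz)$ at radius $\alpha/L_n$ around the empirical distribution. In this regime the Taylor bound for (1) has the same order as the penalty.

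**Remark 2.** Pairwise independence of the phases is not enough. Take $\ell=\cos x+\cos y+\cos(x+y)$, uniform data on $[0,2\pi]^2$, and quadratic Euclidean cost. Then $\mathbb E[\nabla\ell^\top\nabla^2\ell\,\nabla\ell]=1/2$. Moving along $\nabla\ell$ shows that $R_P^\alpha$ exceeds the penalty for small $\alpha$.

### 3.2. Asymptotic Equivalence for Gaussian Losses

We now allow arbitrary data and take the loss to be random. Let $\nu\ne\delta_0$ be a probability measure on $[0,\infty)$, and put

$$\rho(s)=\int e^{-\tau s}\nu(d\tau),\qquad D(s)=\int_0^s\rho,\qquad\kappa=\int\tau\,\nu(d\tau)\in(0,\infty].$$

Let $X$ be a centered Gaussian field on $\mathbb R^d$ with $C^1$ paths, $X(0)=0$, and

$$\mathbb E(X(z)-X(z'))^2=\frac2d\,D\Big(\frac{|z-z'|^2}2\Big).\tag{9}$$

Then $\nabla X(z)\sim N(0,I/d)$, and $\kappa$ measures the curvature of $X$. The choice $\rho(s)=e^{-s}$ gives the increments of an infinitely wide random Fourier feature model with the Gaussian kernel.

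The loss is $\ell(z)=\beta^\top z+X(z)$, where $\beta=\beta_d$ is deterministic and $\sup_d|\beta_d|<\infty$. The norm may depend on $d$ and is scaled so that $\|u\|\ge|u|$.

Let $U(y)$ be a measurable maximizer of $\langle\beta+y,u\rangle$ over $\|u\|\le1$. Let $g,g'$ be independent $N(0,I/d)$ vectors, and put $g_t=tg+\sqrt{1-t^2}\,g'$.

**Assumption 1 (Regular norms).** As $d\to\infty$:

(a) $\mathbb E\|\beta+g\|_*\to G>0$.

(b) For each $t\in[0,1]$, $\langle U(g),U(g_t)\rangle\to\Gamma(t)$ in probability, where $\Gamma$ is continuous and nonconstant.

(c) For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every $u$ with $\|u\|\le1$ and $\langle\beta+g,u\rangle\ge\|\beta+g\|_*-\delta$ satisfies $|u-U(g)|\le\varepsilon$.

By Hermite expansion, $\mathbb E\langle U(g),U(g_t)\rangle$ is a power series in $t$ with nonnegative coefficients. So $\Gamma$ is nonnegative, nondecreasing and convex. Define

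$$\chi=\Gamma'(1-)\in(0,\infty],\qquad\alpha_c=(\kappa\chi)^{-1/2},\qquad T(s)=\alpha^2\big[\Gamma(1)-\Gamma(\rho(s))\big].$$

Let $s_\alpha\ge0$ be the largest fixed point of $T$.

**Theorem 2 (Gaussian losses).** *Suppose Assumption 1 holds, and fix $p\in(1,\infty]$ and $\alpha>0$. For each $d$, let $P$ be an empirical distribution of any size, independent of $X$. Then, as $d\to\infty$,*

$$\rho(s_\alpha)-o_{\mathbb P}(1)\le\frac{R_P^\alpha(\ell)}{\alpha\|\nabla\ell\|_{P,q}}\le1+o_{\mathbb P}(1).$$

*If $\alpha\le\alpha_c$, the ratio tends to $1$ in probability. If $\alpha>\alpha_c$, there is $c>0$ such that the ratio is at most $1-c$ with probability tending to one.*

The proof rests on two bounds for

$$M_d(r)=\mathbb E\max_{\|u\|\le r}\ell(u).$$

**Proposition 2 (Upper bound at one point).** *The ratio $M_d(r)/r$ is nonincreasing in $r$ and at most $\mathbb E\|\beta+g\|_*$. If $\alpha>\alpha_c$, then $\limsup_dM_d(\alpha)<\alpha G$.*

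**Proof of Proposition 2.** Since $D$ is concave, $D(r^2s)/r^2$ is nonincreasing in $r$ and at most $s$. Lemma 2(a) gives the first assertion.

*Step 1: splitting the ball.* Let $\alpha>\alpha_c$. Then $T(s)/s\to\alpha^2\kappa\chi>1$ as $s\downarrow0$, so $T(s)>s$ on some interval $(0,\bar s]$. Put

$$\gamma=\rho(\bar s),\qquad b=D(\bar s)-\gamma\bar s=\int_\gamma^1\rho^{-1}(t)\,dt,\qquad\mathcal I=\alpha^2\int_\gamma^1\Gamma(t)\,dt.$$

We have

$$(1-\gamma)\alpha^2\Gamma(1)-\mathcal I=\int_\gamma^1T(\rho^{-1}(t))\,dt>b.$$

Hence we can choose $r_0^2<\alpha^2\Gamma(1)$ such that $\vartheta:=(1-\gamma)r_0^2-b>\mathcal I$.

Split the ball $\{\|u\|\le\alpha\}$ into $K_-$, where $|u|\le r_0$, and $K_+$, where $|u|\ge r_0$. Let $M_\pm$ be the expected maxima of $\ell$ on these sets. By Lemma 2(b), $M_d(\alpha)\le\max(M_-,M_+)+o(1)$.

Write $F(y)=\alpha\|\beta+y\|_*$. By Assumption 1(b) and (c), with probability tending to one, $\max_{K_-}\langle\beta+g,u\rangle$ falls short of $F(g)$ by a fixed amount. Lemma 2(a) gives $\limsup M_-<\alpha G$.

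*Step 2: comparison on $K_+$.* Fix $m>0$ and put $\lambda=\vartheta m^2/2$. For $1\le i\le\lceil e^{\lambda d}\rceil$, take independent standard normals $y_i$ and independent copies $g^i$ of $g$. Compare the following two processes indexed by $(u,i)$:

$$\ell(u)+\sqrt{\vartheta/d}\;y_i\qquad\text{and}\qquad\langle\beta+\sqrt\gamma\,g+\sqrt{1-\gamma}\,g^i,u\rangle.$$

The increments of the second dominate those of the first. For equal indices $i$ this follows from $D(s)\le s$. For distinct indices, use the tangent bound $D(s)\le b+\gamma s$, which gives on $K_+$

$$2D(|u-u'|^2/2)+2\vartheta\le\gamma|u-u'|^2+(1-\gamma)(|u|^2+|u'|^2).$$

Apply Lemma 2(a) and use $\mathbb E\max_iy_i\sim\sqrt{2\lambda d}$. Bound the maximum over $i$ of the second process by its exponential moment given $g$. The result is

$$M_++\vartheta m\le\frac{\vartheta m}2+\frac1{md}\,\mathbb E\log\mathbb E\big[e^{mdF(B_1)}\mid B_\gamma\big]+o(1),\tag{10}$$

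where $B$ is a Brownian motion with $B_1\sim N(0,I/d)$.

*Step 3: the exponential moment.* For all $y$ and $h$,

$$F(y+h)-F(y)-\alpha\langle U(y),h\rangle\le\alpha|U(y+h)-U(y)|\,|h|,$$

and $U(y+h)$ is within $2|h|$ of optimal for $y$. Take $\varepsilon,\delta$ from Assumption 1(c), and let $\mathcal E$ be the exceptional event for $y=B_1$. Separating the cases $2|h|\le\delta$ and $2|h|>\delta$, the right side is at most

$$\alpha(\varepsilon+2\cdot\mathbf 1_{\mathcal E})|h|+C|h|^2,\qquad C=4\alpha/\delta.$$

Write $\mathbb E_\gamma$ for expectation given $B_\gamma$. Lemma 2(c) gives

$$\frac1{md}\log\mathbb E_\gamma e^{mdF(B_1)}=\sup_v\mathbb E_\gamma\Big[F\Big(B_1+\int_\gamma^1v_t\,dt\Big)-\frac1{2m}\int_\gamma^1|v_t|^2dt\Big].$$

Since $v$ is adapted, $U(B_1)$ may be replaced by $U_t=\mathbb E[U(B_1)\mid B_t]$ when it is paired with $v_t$. Put

$$Z=\alpha\Big(\int_\gamma^1\mathbb E_\gamma|U_t|^2dt\Big)^{1/2}+\alpha\varepsilon+2\alpha\,\mathbb P(\mathcal E\mid B_\gamma)^{1/2}.$$

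If $2mC<1$, the Cauchy–Schwarz inequality bounds the supremum by

$$\mathbb E_\gamma F(B_1)+\sup_{a\ge0}\Big\{Za-\Big(\frac1{2m}-C\Big)a^2\Big\}=\mathbb E_\gamma F(B_1)+\frac{mZ^2}{2(1-2mC)}.$$

We have $\mathbb E|U_t|^2=\mathbb E\langle U(g),U(g_t)\rangle\to\Gamma(t)$. Hence $\limsup\mathbb EZ^2\le(\sqrt{\mathcal I}+\alpha\varepsilon)^2$, and (10) yields

$$\limsup M_+\le\alpha G-\frac m2\Big[\vartheta-\frac{(\sqrt{\mathcal I}+\alpha\varepsilon)^2}{1-2mC}\Big].$$

The bracket is positive if we choose first $\varepsilon$ and then $m$ small enough. □

**Proposition 3 (Lower bound at one point).** *For every $\alpha>0$, $\liminf_dM_d(\alpha)\ge\rho(s_\alpha)\,\alpha G$.*

**Proof of Proposition 3.** We build a perturbation from finitely many gradient evaluations. Fix an integer $m\ge0$ and $\eta\in(0,1)$.

*Step 1: Gaussian regression.* First take deterministic points $x_0=0,x_1,\dots,x_{m+1}$. Let $\Pi_i$ project onto the orthogonal complement of $\operatorname{span}(x_0,\dots,x_i)$, and put $\rho_{ik}=\rho(|x_i-x_k|^2/2)$. Polarizing and differentiating (9) gives

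$$d\operatorname{Cov}(\nabla X(x),X(y))=\rho(|x|^2/2)\,x+\rho(|x-y|^2/2)\,(y-x).$$

Differentiating once more and projecting, we obtain, for $k\le i\le m$,

$$\operatorname{Cov}(\Pi_i\nabla X(x_i),\Pi_k\nabla X(x_k))=\frac{\rho_{ik}\Pi_i}d,\qquad\operatorname{Cov}(\Pi_k\nabla X(x_k),X(x_{m+1}))=\frac{\rho_{m+1,k}\Pi_kx_{m+1}}d.$$

The matrix $(\rho_{ik})$ is positive semidefinite, being a mixture of Gaussian kernel matrices. Let $LL^\top$ be the Cholesky factorization of $C=(1-\eta)(\rho_{ik})+\eta I$. Using new independent $N(0,I/d)$ vectors $\zeta_k,\zeta_k'$, define

$$\xi_i=\Pi_i\sum_{k\le i}(L^{-1})_{ik}\big(\sqrt{1-\eta}\,\nabla X(x_k)+\sqrt\eta\,\zeta_k\big)+(I-\Pi_i)\zeta_i'.$$

Since $\Pi_i\Pi_k=\Pi_i$ for $k\le i$, the covariance formulas show that $\xi_0,\dots,\xi_m$ are independent $N(0,I/d)$ vectors. Together with $L^{-1}C=L^\top$, they also give

$$\mathbb E[X(x_{m+1})\mid\xi_0,\dots,\xi_m]=\frac1{\sqrt{1-\eta}}\sum_{k\le m}L_{m+1,k}\langle\Pi_k\xi_k,x_{m+1}\rangle.\tag{11}$$

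Both conclusions remain true if each $x_{i+1}$ is chosen as a function of $\xi_0,\dots,\xi_i$. Indeed, $\xi_i$ involves only $x_0,\dots,x_i$, so given the earlier observations it is a fixed linear functional of the Gaussian variables. By induction, the conditional laws are those obtained by fixing the realized points in advance.

*Step 2: choosing the points.* Define

$$s_0=\alpha^2\Gamma(1)/2,\qquad\gamma_k=(1-\eta)\rho(s_k),\qquad s_{k+1}=\alpha^2[\Gamma(1)-\Gamma(\gamma_k)].$$

We construct the points so that $|x_i-x_k|^2/2\to s_k$ in probability whenever $k<i$.

Suppose this holds for $x_0,\dots,x_i$. The corresponding block of $C$ converges to a deterministic matrix $\bar C\succeq\eta I$, with unit diagonal and $\bar C_{jk}=\gamma_k$ for $k<j$. Its Cholesky factor converges to the factor $\bar L$ of $\bar C$. Set

$$y_i=\sum_{k\le i}\bar L_{ik}\xi_k,\qquad x_{i+1}=\alpha U(y_i).$$

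For $k<i$, the pair $(y_i,y_k)$ has exactly the law of $(g,g_{\gamma_k})$. Assumption 1(b) gives $|x_{i+1}|^2/2\to s_0$ and $|x_{i+1}-x_{k+1}|^2/2\to s_{k+1}$. This completes the induction.

*Step 3: the value.* Take expectations in (11). The entries of $L$ are bounded by one, so replacing $L$ by $\bar L$ costs $o(1)$. Removing $\Pi_k$ also costs $o(1)$, because $I-\Pi_k$ has rank at most $k$ and is independent of $\xi_k$. Moreover,

$$\mathbb E\Big[\sum_{k\le m}\bar L_{m+1,k}\xi_k\;\Big|\;y_m\Big]=\gamma_my_m.$$

Therefore

$$\mathbb E\ell(x_{m+1})=\alpha\,\mathbb E\|\beta+g\|_*-\alpha\big(1-\sqrt{1-\eta}\,\rho(s_m)\big)\mathbb E\langle g,U(g)\rangle+o(1).$$

By symmetry of $g$ and the triangle inequality,

$$\mathbb E\langle g,U(g)\rangle\le\mathbb E\|g\|_*\le\mathbb E\|\beta+g\|_*.$$

Hence $\liminf M_d(\alpha)\ge\sqrt{1-\eta}\,\rho(s_m)\,\alpha G$.

Let $\eta\downarrow0$, so that the recursion becomes $s_{k+1}=T(s_k)$. The map $T$ is continuous, bounded and nondecreasing. Its iterates thus converge to a fixed point, which is at most $s_\alpha$. Letting $m\to\infty$ finishes the proof. □

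**Proof of Theorem 2.** Condition on the data. Let

$$S_z(r)=\max_{\|u\|\le r}[\ell(z+u)-\ell(z)].$$

Its law does not depend on $z$, its mean is $M_d(r)$, and Lemma 2(b) applies with $v=r^2/d$. Similarly, $\|\nabla\ell(z)\|_*\to G$ in $L^q$, uniformly in $z$. Averaging over the data gives

$$\|\nabla\ell\|_{P,q}=G+o_{\mathbb P}(1),\qquad R_P^\alpha(\ell)\ge\mathbb E_PS_z(\alpha)=M_d(\alpha)+o_{\mathbb P}(1).$$

Proposition 3 now gives the lower bound. If $\alpha\le\alpha_c$, then for $s>0$

$$T(s)\le\alpha^2\chi(1-\rho(s))<\alpha^2\chi\kappa s\le s.$$

So $s_\alpha=0$, and the lower bound equals $1$.

For $p=\infty$ we have $R^\alpha_P=\mathbb E_PS_z(\alpha)$, and Proposition 2 gives the upper bounds.

Let $p<\infty$ and $\lambda=G/(p\alpha^{p-1})$. Proposition 2 gives $\limsup M_d(r)\le\mu(r)$ with $\mu(r)=Gr$. When $\alpha>\alpha_c$, fix $\alpha_0\in(\alpha_c,\alpha)$. The same proposition then lets us lower $\mu(r)$ to $(G-c')r$ for all $r\ge\alpha_0$, with some $c'>0$.

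For $\delta>0$ put $y_\delta=\sup_{k\ge0}[\mu((k+1)\delta)-\lambda(k\delta)^p]$. Decomposing into shells gives

$$\mathbb E\Big(\sup_u[\ell(z+u)-\ell(z)-\lambda\|u\|^p]-y_\delta\Big)_+\le\sum_{k\ge0}\mathbb E\big(S_z((k+1)\delta)-\lambda(k\delta)^p-y_\delta\big)_+.$$

Each term tends to zero as $d\to\infty$. For large $k$, the $k$th term is at most $Ck\,e^{-ck^{2p-2}}$ uniformly in $d$, by Lemma 2(b) and the linear bound on $M_d$. So the sum tends to zero, and Lemma 1 gives

$$R^\alpha_P\le\lambda\alpha^p+y_\delta+o_{\mathbb P}(1).$$

Finally, $\limsup_{\delta\downarrow0}y_\delta\le\sup_r[\mu(r)-\lambda r^p]$. The function $Gr-\lambda r^p$ has its unique maximum at $r=\alpha$. Hence $\lambda\alpha^p+\sup_r[\mu(r)-\lambda r^p]$ is at most $\alpha G$, and is strictly smaller when $\alpha>\alpha_c$. □

**Example 3 ($\ell_r$ costs).** Take $\beta=0$ and $\|u\|=d^{1/2-1/r}\|u\|_r$ with $2\le r\le\infty$. Let $r'$ be conjugate to $r$. Put $\psi(x)=\operatorname{sign}(x)|x|^{r'-1}$ and $m_a=\mathbb E|Z|^a$, where $Z$ is standard normal.

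The coordinates of $U(g)$ are proportional to $\psi(g_i)$. The law of large numbers gives Assumption 1(a) and (b) with

$$G=m_{r'}^{1/r'},\qquad\Gamma(t)=m_{r'}^{-2/r}\,\mathbb E[\psi(Z)\psi(Z_t)],$$

where $Z$ and $Z_t$ are jointly standard normal with correlation $t$.

For $r<\infty$, part (c) follows from the dimension-free uniform convexity of $\ell_r$. For $r=\infty$, a $\delta$-optimal $u$ satisfies

$$|u-U(g)|^2\le\frac4d\,\#\{i:\sqrt d\,|g_i|\le a\}+\frac{2\delta}a\quad\text{for every }a>0,$$

which also gives (c).

By Hermite expansion, $\chi$ is finite exactly when $\psi$ has a weak derivative in Gaussian $L^2$, and then $\chi=m_{r'}^{-2/r}\,\mathbb E\psi'(Z)^2$. This happens precisely when $r'>3/2$. Hence

$$\alpha_c=\frac{(r-1)\,m_{r'}^{1/r}}{\sqrt{\kappa\,m_{2r'-4}}}\quad(2\le r<3),\qquad\qquad\alpha_c=0\quad(3\le r\le\infty).$$

For $r=2$ and $\rho(s)=e^{-s}$, the penalty is asymptotically exact up to $\alpha=1$. At that radius, Gaussian regression shows that the perturbation $\nabla\ell/|\nabla\ell|$ gains in expectation only the fraction $\rho(1/2)\approx0.61$ of the penalty.

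## 4. Application of the Equivalence to Robust Critics

Gao, Chen and Kleywegt (2017) robustify the critic of a Wasserstein GAN over a $2$-Wasserstein ball around the real data, and then substitute a gradient penalty. If $\ell_\beta$ is the negative of the critic, the two objectives to be minimized are

$$\mathrm{Rob}_n(\beta)=L_n(\beta)+R^\alpha_{P_n}(\ell_\beta),\qquad\mathrm{Reg}_n(\beta)=L_n(\beta)+\alpha\|\nabla\ell_\beta\|_{P_n,2}.$$

Here $L_n$ collects the common terms, including the one involving the generator. Theorem 1 justifies the substitution at a fixed radius.

**Corollary 2.** *Take the Euclidean norm and $p=2$. Let $\ell_\beta$ have the form (3), let $P_n$ satisfy the hypothesis of Theorem 1, and let $\mathcal D$ be a compact parameter set. Put $\mathcal D_\alpha=\{\beta\in\mathcal D:\alpha\Lambda_\beta\le G_\beta\}$. If $\hat\beta_n$ minimizes $\mathrm{Reg}_n$ over $\mathcal D$, then*

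$$\mathrm{Rob}_n(\hat\beta_n)\le\mathrm{Reg}_n(\hat\beta_n)+o(1)\le\inf_{\beta\in\mathcal D_\alpha}\mathrm{Rob}_n(\beta)+o(1).$$

**Proof of Corollary 2.** Both $\mathcal D$ and $\mathcal D_\alpha$ are compact. Applying Theorem 1 along convergent subsequences gives

$$\sup_{\mathcal D}(\mathrm{Rob}_n-\mathrm{Reg}_n)\le o(1),\qquad\sup_{\mathcal D_\alpha}|\mathrm{Rob}_n-\mathrm{Reg}_n|\to0.$$

Limits with $G_\beta=0$ are covered by part (i), since $R_n\ge0$. The claim follows from the optimality of $\hat\beta_n$. □

Thus, in this setting, training cannot make the penalty small while leaving $R^\alpha_{P_n}$ large.

## 5. Concluding Remarks

In both settings, the gradient penalty equals the price of Wasserstein robustness up to a critical radius and is strictly conservative afterwards. The hypotheses are substantial. Theorem 1 allows arbitrary weights, but it needs periodic units with jointly equidistributed input phases, and it takes the network output itself as the loss. Theorem 2 allows arbitrary data, but it needs a Gaussian loss independent of them. Neither covers a ReLU classifier trained on arbitrary data. Remark 2 shows that an extension would have to account for dependence among the units.

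## Appendix A: Auxiliary Results

For $2\pi$-periodic $C^1$ functions $\varphi$ and $Y$,

$$\int\big[\varphi(x)-\varphi(x-Y(x))\big](1-Y'(x))\,dx=\int\varphi'(x)Y(x)\,dx.\tag{12}$$

Indeed, $\int\varphi(x-Y)(1-Y')=\int\varphi$ by substitution, and $-\int\varphi Y'=\int\varphi'Y$ by parts.

**Lemma 3.** *Let $h,s$ be continuous on a compact space $S$, let $\varphi$ be $C^2$ and $2\pi$-periodic, and put $\Phi(y)=\max_S[h+ys]$. Then*

$$\int\max_{u\in S}\big[h(u)+\varphi(x+s(u))-\varphi(x)\big]dx\le\int\Phi(\varphi'(x))\,dx.$$

*If equality holds, $\varphi''(x^*)>0$ and $y^*=\varphi'(x^*)$, then*

$$\limsup_{\eta\to0}\frac{\Phi(y^*+\eta)+\Phi(y^*-\eta)-2\Phi(y^*)}{\eta^2}\le\frac1{\varphi''(x^*)}.$$

**Proof of Lemma 3.** On $I=[\min s,\max s]$ define $\hat h(v)=\inf_y[\Phi(y)-yv]$. This function is finite, concave and upper semicontinuous, hence continuous. Also $h(u)\le\hat h(s(u))$.

Let $v(x)$ be the largest maximizer of $\varphi(x+v)+\hat h(v)$ over $I$. It is periodic, and the left side of the inequality is at most

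$$E:=\int\big[\varphi(x+v(x))-\varphi(x)+\hat h(v(x))\big]dx.$$

The map $x\mapsto x+v(x)$ is nondecreasing. Otherwise there are $x<x'$ with images $\xi>\xi'$. Then $\xi-x'$ and $\xi'-x$ lie in $I$, and concavity gives

$$\hat h(\xi-x')+\hat h(\xi'-x)\ge\hat h(\xi-x)+\hat h(\xi'-x').$$

Combined with optimality at $x$, this makes $\xi-x'$ a maximizer at $x'$ larger than $v(x')$, a contradiction.

Mollify $v$ and take a convex combination with a constant in $I$. This produces smooth periodic $I$-valued functions $v_k$, converging to $v$ almost everywhere, with $1+v_k'>0$. Define $Y_k$ by $Y_k(x+v_k(x))=v_k(x)$. Changing variables, and using (12) together with $\int\hat h(Y_k)Y_k'=0$, we get

$$E=\lim_k\int\big[\varphi'Y_k+\hat h(Y_k)\big]dx\le\int\Phi(\varphi')\,dx.$$

This proves the inequality.

Suppose equality holds. The functions $x-Y_k(x)$ are increasing, so by Helly's theorem a subsequence of $Y_k$ converges pointwise to some $Y$ with $x-Y(x)$ nondecreasing. Equality forces $\varphi'Y+\hat h(Y)=\Phi(\varphi')$ almost everywhere. Hence $Y(x)\in\partial\Phi(\varphi'(x))$ for almost every $x$.

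Near $x^*$, the function $\varphi'$ is an increasing diffeomorphism, and $Y(x')-Y(x)\le x'-x$ for $x<x'$. Therefore

$$\Phi'(y^*+a)-\Phi'(y^*-a)\le2a\big(1/\varphi''(x^*)+o(1)\big)$$

for almost every small $a>0$. Integrating over $0<a<|\eta|$ completes the proof. □
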